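# The Worst Case of Successive Rejects Is a Two-Arm Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive Rejects (SR) searches for the best of $K$ arms by discarding one arm at each of $K-1$ predetermined checkpoints. Khair and Komiyama (2026) placed the checkpoints so that all eliminations have the same worst-instance error exponent under the complexity $H_1$. Their finite-budget bound for the resulting algorithm, $H_1$-SR, is $(2^{K-1}-1)e^{-z^2/2}$, where $z^2/2$ is the budget times the guaranteed exponent. We ask how much these $K-1$ equally dangerous eliminations cost together. For Gaussian arms and $z\ge6$, they cost no more than the last one: for every $K$, the worst-case error over instances of a given complexity is exactly the error of a two-sample $z$-test. At every budget, the worst case is within a factor $16$ of this value up to rounding, and the prefactor $2^{K-1}-1$ can be replaced by $3$. We also obtain a prefactor independent of $K$ for sub-Gaussian rewards. The main tool holds for every schedule. It bounds the error by summing, over $s$, the probability that the best arm has empirical rank exactly $s$ at the $s$-arm checkpoint.

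## 1 Introduction

In fixed-budget best-arm identification, a learner divides $T$ noisy observations among $K$ arms and then names the arm it believes has the largest mean. Successive Rejects (Audibert et al., 2010) samples the remaining arms equally and drops the empirically worst one at each checkpoint. The checkpoints form its *schedule*.

Khair and Komiyama (2026), henceforth KK, optimized the schedule for the complexity $H_1$, the sum of inverse squared gaps. For a constant $D_K=2\log K+O(1)$ and reward variance $\sigma^2$, the probability of error of their algorithm satisfies

$$
\mathrm{PoE}\le(2^{K-1}-1)\exp\Big(-\frac{T-K}{\sigma^2D_KH_1}\Big).\tag{1}
$$

For Gaussian arms, this exponent is at least $11/12$ of the best that any adaptive algorithm can guarantee.

### 1.1 What does an optimal exponent leave open?

The bound (1) is trivial until $T$ is of order $\sigma^2H_1K\log K$, which is $K$ times the budget that the exponent suggests. Some growth in $K$ seems natural. The schedule gives every checkpoint the same worst-instance exponent, the best arm must pass all of them, and its opponents are selected for having been lucky.

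We therefore ask which instance of a given complexity is hardest at a finite budget, and how large its error is. The answer is a *duel*: one close competitor, with all other arms far below. Once the error is small, the other $K-2$ eliminations add nothing to the worst case.

### 1.2 Contributions

- **A rank bound for every schedule.** We bound the error of any SR-type algorithm by a sum of nonadaptive probabilities of exact ranks (Proposition 1).
- **A prefactor independent of the number of arms.** For Gaussian arms, (1) holds with prefactor $3$ (Theorem 4). A version for sub-Gaussian arms keeps the same exponent (Theorem 5).
- **The exact worst-case error.** Once $T-K\ge18\sigma^2D_KH_1$, the worst-case error of $H_1$-SR is a normal tail, up to the rounding of its schedule (Theorem 6 and Corollary 7). The same theorem covers original SR.
- **Comparison with all algorithms at a finite budget.** Every exponential $H_1$-guarantee of an adaptive algorithm with budget $T$ is matched, with prefactor $3$, by $H_1$-SR with budget $\lceil12T/11\rceil+K$ (Theorem 8).

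### 1.3 Related work

**Finite-budget bounds.** The closest work is KK, whose schedule and converse we use. The bounds for original SR in Audibert et al. (2010) and KK have prefactors of order $K^2$. The bound for Sequential Halving (Karnin et al., 2013) has a prefactor of order $\log K$, and Zhao et al. (2023) extend it to $\varepsilon$-good arms. Balagopalan et al. (2026) obtain a constant prefactor by converting fixed-confidence algorithms, with a logarithm of the budget in the denominator of the exponent. None of these bounds has the exponent in (1). Exact results for SR concern its limiting exponent (Wang et al., 2024; Komiyama et al., 2026). We know of no earlier exact formula for its worst-case error under $H_1$ when $K\ge3$.

**Ranking and selection.** For single-stage selection with a lower bound on the smallest gap, equal gaps are least favorable (Bechhofer, 1954). Tamhane (1980) studies multistage screening under that criterion. Our rank bound uses a classical device from this literature: under random labels, posterior probabilities are ordered like sample means (Bahadur and Goodman, 1952). Gupta and Miescke (1984) used it to show that keeping the empirically best arms is optimal among symmetric rules with given subset sizes.

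## 2 From adaptive eliminations to a two-arm test

### 2.1 Model and worst-case error

There are $K\ge2$ arms and a unique best arm. Except in Theorem 5, rewards are independent and Gaussian with common variance $\sigma^2$. For the analysis, label the best arm $0$ and its competitors $1,\dots,n$, where $n=K-1$, with gaps $0<\Delta_1\le\dots\le\Delta_n$. Put

$$
H_1=\sum_{i=1}^n\Delta_i^{-2},\qquad w_i=\Delta_i^{-2}/H_1 .
$$

Let $\overline Q_{i,m}$ be the mean of the first $m$ potential rewards of arm $i$, whether or not they are collected. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

An *SR-type algorithm* is specified by positive integers $m_K\le\dots\le m_2$. When $s$ arms remain, it rejects the one with the smallest $\overline Q_{i,m_s}$. It uses $2m_2+\sum_{s\ge3}m_s$ observations. Following KK, let

$$
a_s=\frac{2s}{(s-1)^2},\qquad D_K=2a_2+\sum_{s=3}^Ka_s .
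$$

Then $H_1$-SR is the schedule $m_s=1+\lfloor(T-K)a_s/D_K\rfloor$. For an arbitrary schedule, define

$$
\tau=\min_s\frac{m_s}{a_s},\qquad z=\sqrt{\frac{2\tau}{\sigma^2H_1}},\qquad z_{\rm duel}=\sqrt{\frac{m_2}{2\sigma^2H_1}} .
$$

Since $a_2=4$, we have $z\le z_{\rm duel}$. We call a schedule *duel-limited* if equality holds. One example is $H_1$-SR with the rounding $m_s=\lceil a_sm_2/4\rceil$.

Our criterion is $\overline{\mathrm{PoE}}(H)$, the supremum of the error over instances with $H_1\le H$. In statements about it, $z$ and $z_{\rm duel}$ are evaluated at $H_1=H$.

Keep $H_1=H$ and send all gaps but one to infinity. The far arms are then rejected first with probability tending to one, and only the final comparison matters. Hence every schedule satisfies

$$
\overline{\mathrm{PoE}}(H)\ge\bar\Phi(z_{\rm duel}).\tag{2}
$$

### 2.2 A rank bound for every schedule

Let $N(m)$ count the competitors, rejected or not, with $\overline Q_{i,m}>\overline Q_{0,m}$. Losing against $r$ surviving competitors requires $N(m_{r+1})\ge r$. These events overlap too much for a useful union bound. The next result replaces the inequality in each event by an equality.

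**Proposition 1 (Rank bound).** *For every $m$, the probability $\mathbb P(N(m)=r)$ is nonincreasing in $r$. Every SR-type algorithm satisfies*

$$
\mathrm{PoE}\le\sum_{r=1}^np_r,\qquad p_r:=\mathbb P\big(N(m_{r+1})=r\big).
$$

*Proof.* Ties have probability zero, so none of these probabilities depends on the labels. Assign the $K$ means to $K$ positions by a uniformly random permutation, and condition on the first $m$ rewards at every position.

The posterior weight of an assignment $(\mu_k)$ is proportional to $\exp(m\sum_k\mu_k\overline Q_{k,m}/\sigma^2)$. Suppose $\overline Q_{k,m}>\overline Q_{l,m}$. Exchanging the means at $k$ and $l$ maps the assignments where $l$ is best bijectively to those where $k$ is best, and does not decrease any weight.

Let $\pi_r$ be the posterior probability that the position with exactly $r$ sample means above it holds the best arm. We have shown that $\pi_0\ge\dots\ge\pi_n$. Since $\mathbb E\pi_r=\mathbb P(N(m)=r)$, the first claim follows.

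Now take $m=m_{r+1}$. The conditioning determines the position rejected at this checkpoint, and at least $r$ positions lie above it. It therefore holds the best arm with conditional probability at most $\pi_r$. Take expectations and sum over $r$. ∎

The bound is an equality for uniform sampling. In general, it removes the random set of survivors from the analysis.

### 2.3 How likely is an exact rank?

An exact rank gains a factor $1/r$, with no loss in the exponent.

**Lemma 2 (Exact-rank bound).** *Let $Z_0,\dots,Z_n$ be independent standard normals, let $Y_i=Z_i-x_i$ for $i\ge1$, and let $N=\#\{i:Y_i>Z_0\}$. For $1\le r\le n$, let $\overline Y$ be the average of the $r$ largest $Y_i$. If $0<\zeta\le-\sqrt{r/(r+1)}\,\mathbb E\overline Y$, then*

$$
\mathbb P(N=r)\le\frac{\sqrt2}{r}\,\frac{\phi(\zeta)}{\zeta}.
$$

*If also $r\ge2$ and $\zeta\ge5.9$, the constant $\sqrt2$ can be replaced by $0.77$.*

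The proof is in Appendix A. For $p_r$, the standardized gaps are $x_i=\Delta_i\sqrt{m_{r+1}}/\sigma$. With $\lambda=\sqrt{r/(r+1)}$, the inequality $m_{r+1}\ge\tau a_{r+1}$ gives $\lambda x_i\ge z/\sqrt{rw_i}$.

For a centered random variable $W$, define

$$
\zeta_r=\sup_{c\in\mathbb R}\Big\{c-\frac1r\sum_{i=1}^n\mathbb E\Big(c+W-\frac z{\sqrt{rw_i}}\Big)_+\Big\},\qquad1\le r\le n.\tag{3}
$$

This is finite because $r\le n$. We use two elementary facts. First, the average of the $r$ largest of any numbers $y_i$ is at most

$$
-c+\frac1r\sum_i(y_i+c)_+\qquad\text{for every }c,\tag{4}
$$

as in the variational formula of Rockafellar and Uryasev (2000). Second, $\mathbb E(a+tW)_+$ is nondecreasing in $t\ge0$, since it is convex in $t$ and minimized at zero.

For standard normal $W$, these facts give $\zeta_r\le-\lambda\mathbb E\overline Y$. Thus **Lemma 2 bounds $p_r$ for every $0<\zeta\le\zeta_r$**.

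### 2.4 A prefactor independent of the number of arms

Each checkpoint can be made difficult, but one instance cannot make all of them difficult. The next lemma is a noisy form of the Hardy-type inequality $\sum_r\big(\frac1r\sum_{i\le r}\Delta_i\big)^{-2}\le\frac94H_1$ (Knopp, 1928).

**Lemma 3 (Sharing the complexity).** *If $b>0$ and $8\,\mathbb E(3b/2+W)_+^3\le27bz^2$, then*

$$
\min_r\zeta_r\ge b,\qquad\sum_{r=1}^n\frac1{r\zeta_r^2}\le\frac9{4b^2}.
$$

The weight $1/r$ is exactly the one gained in Lemma 2. Appendix B proves Lemma 3 and combines the two.

**Theorem 4 (Error bound at every budget).** *For every $K$, every schedule and every Gaussian instance,*

$$
\mathrm{PoE}\le\min\big\{3e^{-z^2/2},\,16\,\bar\Phi(z)\big\}.
$$

*If $z^2\ge2.35$, then also $\mathrm{PoE}\le2.5\,e^{-z^2/2}/\sqrt{z^2-1.35}$.*

For $H_1$-SR we have $\tau\ge(T-K)/D_K$. Thus (1) holds with prefactor $3$, and with prefactor $1$ once $T-K\ge4\sigma^2D_KH_1$. Together with (2), the theorem determines the worst-case error of every duel-limited schedule within a factor $16$.

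Proposition 1 uses the Gaussian likelihood. Appendix D replaces it by a maximal inequality and obtains the following extension.

**Theorem 5 (Sub-Gaussian rewards).** *Suppose the reward streams are independent, and each is i.i.d. and $\sigma^2$-sub-Gaussian. Every SR-type algorithm satisfies $\mathrm{PoE}\le C(1+z^2)e^{-z^2/2}$, where $C$ is an absolute constant.*

### 2.5 The exact worst case

Let $\varepsilon=1-w_1$ be the share of the complexity that does not come from the closest competitor. Increasing $\varepsilon$ makes the final comparison safer and exposes the best arm to earlier eliminations. The first effect is the larger one.

**Theorem 6 (The duel is least favorable).** *For every $K$, every schedule and every Gaussian instance with $z\ge6$,*

$$
\mathrm{PoE}\le(1-\varepsilon)^{17}\,\bar\Phi(z_{\rm duel})+\min\{6.5\varepsilon,\,0.89\}\,\bar\Phi(z)\le\bar\Phi(z).\tag{5}
$$

*Consequently, every duel-limited schedule with $m_2\ge72\sigma^2H$ satisfies*

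$$
\overline{\mathrm{PoE}}(H)=\bar\Phi\Big(\sqrt{\frac{m_2}{2\sigma^2H}}\Big).
$$

Appendix C contains the proof. Some threshold on $z$ is necessary when $K\ge3$: as all gaps vanish, the error tends to $1-1/K>1/2$.

With the rounding used by KK, we have $m_2\le4T/D_K$, because $D_K\le4K$. Combining (2) and (5) gives the following statement.

**Corollary 7 (Worst-case error of $H_1$-SR).** *If $T-K\ge18\sigma^2D_KH$, then*

$$
\bar\Phi\Big(\sqrt{\frac{2T}{\sigma^2D_KH}}\Big)\le\overline{\mathrm{PoE}}(H)\le\bar\Phi\Big(\sqrt{\frac{2(T-K)}{\sigma^2D_KH}}\Big).
$$

Inequality (5) also bears on the tradeoff between early and late sampling. Fix $H$ with $z>6$, let $K\ge3$, and ignore rounding. Move a little budget from the earlier checkpoints of $H_1$-SR to the last one, so that $\bar\Phi(z)$ grows by at most $0.5\%$ and $\bar\Phi(z_{\rm duel})$ shrinks by a factor $\alpha<1$. By (5), the worst-case error is multiplied by at most $\max\{\alpha,0.998\}$. Under this criterion, the balanced schedule still spends slightly too much on early eliminations.

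### 2.6 Comparison with other schedules and with all algorithms

Let $B_2=8$ and $B_K=43/7+2\sum_{j<K}1/j$ for $K\ge3$. KK (Theorem 1 and Corollary 5) prove that $B_K/D_K\ge11/12$, that $B_K/D_K\to1$, and that every adaptive algorithm family satisfies

$$
\inf_{\text{Gaussian instances}}H_1\liminf_{T\to\infty}\frac1T\log\frac1{\mathrm{PoE}}\le\frac1{\sigma^2B_K}.\tag{6}
$$

A scaling argument in Appendix E transfers this converse to a single budget.

**Theorem 8 (Finite-budget comparison).** *Suppose an adaptive algorithm with budget $T$ satisfies $\mathrm{PoE}\le C\exp(-\tau_0/(\sigma^2H_1))$ on all Gaussian instances. Here $\tau_0>0$, and $C$ may depend on $K$ and $T$.*

1. *If the algorithm is SR-type, then $m_s\ge\tau_0a_s$ for all $s$.*
2. *In general, $T\ge B_K\tau_0$. Hence $H_1$-SR with budget at least $(D_K/B_K)T+K$ has the same guarantee with $C=3$.*

The guarantee of Theorem 6 implies one of this form, with $C=e^{18}$. For a given $m_2$, the schedule $m_s=\lceil a_sm_2/4\rceil$ is therefore the smallest one, in every coordinate, for which the two-arm formula holds whenever $z_{\rm duel}\ge6$.

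## 3 $H_1$-SR and original SR at finite budgets

Original SR uses $m_s=\lceil(T-K)/(s\,\overline{\log}K)\rceil$, where $\overline{\log}K=\frac12+\sum_{j=2}^K1/j$. It is duel-limited, since $m_2\le(s+1)m_s/2$ and $(s+1)a_s\le6$ for $s\ge3$.

Write $z_\delta=\bar\Phi^{-1}(\delta)$ and suppose $z_\delta\ge6$. Up to rounding, the budgets necessary and sufficient for worst-case error $\delta$ are

$$
H_1\text{-SR: }\ \tfrac12D_K\,\sigma^2Hz_\delta^2,\qquad\qquad\text{original SR: }\ 4\,\overline{\log}K\,\sigma^2Hz_\delta^2 .
$$

Their ratio tends to $4$ as $K\to\infty$ with $\delta$ fixed. The gain found by KK thus does not require taking the horizon limit first.

The table evaluates the formulas for $K=40$. Entries are budgets in units of $\sigma^2H$, rounded and without the additive $K$.

| $\delta$ | KK bound, $H_1$-SR | KK bound, original SR | Theorems 4 and 6, $H_1$-SR | Necessary for $H_1$-SR, by (2) |
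|---|---|---|---|---|
| $10^{-2}$ | 498 | 320 | 71 | 43 |
| $10^{-4}$ | 571 | 459 | 138 | 109 |
| $10^{-10}$ | 788 | 876 | 319 | 319 |

KK also report an error of $15.88\%$ for $H_1$-SR on their equal-gap instance 7, the one case where it clearly loses to original SR. There $m_2=2023$ and $H_1=975$, so a duel of the same complexity has error $15.4\%$. The two values are close, although $z\approx1.02$ is far outside the range of Theorem 6.

## 4 Conclusion and limitations

The balanced schedule equalizes the exponents of all eliminations, yet its worst-case error at high confidence comes from the last one alone. At every budget, its prefactor is bounded independently of $K$.

The threshold $z\ge6$ corresponds to errors below about $10^{-9}$. It is not optimized, and below it we determine the worst case only within a constant factor. The exact formula requires Gaussian rewards, and our sub-Gaussian constant is large. Finally, Theorem 8 concerns guarantees that hold for all values of $H_1$ at once. It does not constrain algorithms that are told $H_1$.

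## References

- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.
- R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Ann. Math. Statist.* 23, 1952.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- R. E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25, 1954.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. S. Gupta and K. J. Miescke. Sequential selection procedures: a decision theoretic approach. *Ann. Statist.* 12, 1984.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
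- M. Khair and J. Komiyama. Rethinking Successive Rejects algorithms. arXiv:2610.22051, 2026.
- K. Knopp. Über Reihen mit positiven Gliedern. *J. London Math. Soc.* 3, 1928.
- J. Komiyama, K. Jang and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2026.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.
- M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 1953.
- A. C. Tamhane. On a class of multistage selection procedures with screening for the normal means problem. *Sankhyā B* 42, 1980.
- P.-A. Wang, K. Ariu and A. Proutiere. On universally optimal algorithms for A/B testing. *ICML*, 2024.
- Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.

## A The exact-rank bound

Let $h=\phi/\bar\Phi$ be the normal hazard rate. It is convex, with $0<h'<1$ (Sampford, 1953). Hence $(\log h)'(u)=h(u)-u$ is convex and decreasing. We also use the standard bounds $u<h(u)<u+1/u$ for $u>0$, and the identity

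$$
\frac1{h(u)}=\int_0^\infty e^{-ut-t^2/2}\,dt .
$$

Write $u_-=\max\{-u,0\}$. Since $-ut-t^2/2\le u_-^2/2$ for $t\ge0$, the identity gives

$$
e^{u_-^2/2}h(u+\alpha)\ge\alpha\qquad(u\in\mathbb R,\ \alpha>0).\tag{7}
$$

*Proof of Lemma 2.* Put $\mu=-\mathbb E\overline Y$, $\eta=\zeta/\sqrt{r(r+1)}$ and $\theta=r\eta$. Then $\theta+\eta\le\mu$ and $\theta(\theta+\eta)=\zeta^2$.

The variable $\overline Y$ is a maximum of averages over $r$-element sets, so it is $r^{-1/2}$-Lipschitz in $(Z_i)$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives

$$
\mathbb Ee^{\theta\overline Y}\le e^{-\theta\mu+\theta^2/(2r)}\le e^{-\theta^2/2-\zeta^2/2}.\tag{8}
$$

**Comparing two integrals.** For a set $A$ of $r$ competitors, let $F_A(y)=\prod_{i\notin A}\mathbb P(Y_i<y)$ and $u_i=y+x_i-\eta$. Conditioning on $Z_0=y$ gives

$$
\mathbb P(N=r)=\sum_A\int F_A(y)\,\phi(y)\prod_{i\in A}\bar\Phi(y+x_i)\,dy.
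$$

Next, put

$$
G_i(y)=\mathbb E[e^{\eta Y_i};Y_i>y]=\frac{e^{\eta y}\phi(y+x_i)}{h(u_i)}=e^{\eta y}\,\bar\Phi(y+x_i)\,\frac{h(u_i+\eta)}{h(u_i)}.
$$

Decompose according to the set $A$ of the $r$ largest $Y_i$, its lowest member $j$, and the value $Y_j=y$. This yields

$$
\mathbb Ee^{\theta\overline Y}=\sum_A\int F_A(y)\sum_{j\in A}h(u_j)\prod_{i\in A}G_i(y)\,dy.
$$

The ratio of the second integrand to the first is

$$
\sqrt{2\pi}\,e^{-\theta^2/2}\,e^{(y+\theta)^2/2}\sum_{j\in A}h(u_j)\prod_{i\in A}\frac{h(u_i+\eta)}{h(u_i)}.
$$

Let $u$ be the average of the $u_i$ over $A$. The average of the $x_i$ over $A$ is at least $\mu$, so $u\ge y+\theta$ and $(y+\theta)^2\ge u_-^2$. Both $h$ and $\log h(\cdot+\eta)-\log h(\cdot)$ are convex, the latter because $(\log h)'$ is convex. By Jensen's inequality, the ratio is at least $\sqrt{2\pi}\,e^{-\theta^2/2}r\,\Gamma_r$, where

$$
\Gamma_k=\inf_{u\in\mathbb R}e^{u_-^2/2}h(u)\Big(\frac{h(u+\theta/k)}{h(u)}\Big)^k.
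$$

Together with (8), this proves $\mathbb P(N=r)\le\phi(\zeta)/(r\Gamma_r)$.

**Bounding the constant.** Concavity of $\log h$ makes $\Gamma_k$ nondecreasing in $k$. By (7), $\Gamma_1\ge\theta\ge\zeta/\sqrt2$, which proves the first claim.

For the second claim, put $\alpha=\theta/2\ge\zeta/\sqrt6\ge2.4$. We use $h(0)<0.8$ and $h(2.4)>2.73$. For $u\ge0$, the inequality $x^2/y\ge4(x-y)$ and convexity of $h$ give

$$
\frac{h(u+\alpha)^2}{h(u)}\ge4\big(h(u+\alpha)-h(u)\big)\ge4\alpha\,\frac{h(2.4)-h(0)}{2.4}\ge3.2\alpha.
$$

For $u<0$, inequality (7) and concavity of $\log h$ give

$$
e^{u^2/2}\,\frac{h(u+\alpha)^2}{h(u)}\ge\alpha\,\frac{h(\alpha)}{h(0)}\ge3.2\alpha.
$$

Thus $\Gamma_r\ge\Gamma_2\ge3.2\zeta/\sqrt6\ge\zeta/0.77$. ∎

## B Summing over checkpoints

*Proof of Lemma 3.* With $t_i=z/\sqrt{rw_i}$, we have $1/r=w_it_i^2/z^2$. Also $t^2(\xi-t)_+\le\frac4{27}\xi_+^3$ for $t\ge0$. Taking $c=3b/2$ in (3) therefore gives

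$$
\zeta_r\ge\frac{3b}2-\frac4{27z^2}\mathbb E(3b/2+W)_+^3\ge b.
$$

Now take $c=3\zeta_r/2$ in (3), and put $g_r=\sqrt r\,\zeta_r$. Rearranging, and enlarging the noise from $2W/\zeta_r$ to $2W/b$, gives

$$
r\le\Omega(g_r),\qquad\Omega(g):=\sum_i\mathbb E\Big(3+\frac{2W}b-\frac{2z}{g\sqrt{w_i}}\Big)_+ .
$$

Since $\Omega$ is nondecreasing, at most $\Omega(g)$ indices satisfy $g_r\le g$. Substituting $t=z/(g\sqrt{w_i})$ in the $i$-th term, we obtain

$$
\begin{aligned}
\sum_rg_r^{-2}&\le\int_0^\infty\frac{2\,\Omega(g)}{g^3}\,dg
=\frac1{z^2}\,\mathbb E\int_0^\infty2t\Big(3+\frac{2W}b-2t\Big)_+dt\\
&=\frac{\mathbb E(3+2W/b)_+^3}{12z^2}\le\frac9{4b^2}.\qquad∎
\end{aligned}
$$

For symmetric $W$, expanding the cube shows that the hypothesis of Lemma 3 is equivalent to

$$
b^2+\frac43\mathbb EW^2+\frac8{27b}\mathbb E(W-3b/2)_+^3\le z^2.\tag{9}
$$

*Proof of Theorem 4.* If $z^2\le2.35$, then $16\bar\Phi(z)>1$. If $z^2\le2\log3$, then also $3e^{-z^2/2}\ge1$. Assume therefore that $z^2>2\log3$, and put $b^2=z^2-1.35>0.847$.

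For standard normal $W$, we have $\mathbb E(W-c)_+^3=(c^2+2)\phi(c)-(c^3+3c)\bar\Phi(c)$. This is below $0.04$ at $c=1.35$, and it decreases in $c$. As $b>0.9$, condition (9) holds. Proposition 1 and Lemmas 2 and 3 give

$$
\mathrm{PoE}\le\sqrt2\sum_r\frac{\zeta_r\phi(\zeta_r)}{r\zeta_r^2}\le\frac{9\sqrt2}{4b^2}\sup_{\zeta\ge b}\zeta\phi(\zeta).
$$

If $z^2\le2.35$, the supremum is $\phi(1)$, and the bound is below $0.91<3e^{-2.35/2}$.

If $z^2\ge2.35$, then $b\ge1$ and the supremum is $b\phi(b)$. The bound becomes

$$
\frac{9e^{0.675}}{4\sqrt\pi}\,\frac{e^{-z^2/2}}b\le\frac{2.5\,e^{-z^2/2}}b\le6.3\,\frac{z+1/z}b\,\bar\Phi(z).
$$

The middle expression is at most $3e^{-z^2/2}$. The ratio $(z+1/z)/b$ decreases in $z$ and is below $2.2$ at $z^2=2.35$, so the last expression is at most $16\bar\Phi(z)$. ∎

## C The duel is least favorable

Throughout this appendix, $z\ge6$ and $W$ is standard normal. Let $\psi(a)=\mathbb E(W-a)_+=\phi(a)-a\bar\Phi(a)$. Then $\psi'=-\bar\Phi$, $\psi''=\phi$ and $\psi(-a)=a+\psi(a)$.

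Put $v_{ir}=(rw_i)^{-1/2}$. Taking $c=3z/2$ in (3) gives

$$
\zeta_r\ge\sum_iw_i\,q(v_{ir}),\qquad q(v):=\tfrac32z-v^2\psi\big(z(v-\tfrac32)\big).\tag{10}
$$

The next lemma shows that arm $i$ makes checkpoint $r$ difficult only when $r$ is close to $1/w_i$.

**Lemma 9.** *For $v>0$, we have $q(v)\ge z-0.006/z+z\,d(v)$, where $d(v)=\min\{(1-v)^2,\frac14\}$.*

*Proof.* **Case $v\ge3/2$.** For $a\ge0$, we have $\psi(a)/\bar\Phi(a)=h(a)-a\le h(0)<1$, so $\psi(a)\le\psi(0)e^{-a}$. It follows that $q(v)\ge\frac32z-\frac94\psi(0)\ge\frac54z$.

In the remaining cases,

$$
q(v)=z+z(1-v)^2(v+\tfrac12)-v^2\psi\big(z(\tfrac32-v)\big).
$$

Put $a=z/2\ge3$ and $\kappa=\psi(a)+a^2\bar\Phi(a)^2$. The functions $e^{a^2/2}\psi(a)$ and $e^{a^2/2}\bar\Phi(a)$ decrease, so $a\kappa$ decreases on $[3,\infty)$. Its value at $a=3$ gives $\kappa\le0.0024/z$.

**Case $v\le1$.** Here $(1-v)^2(v+\frac12)\ge d(v)$, and the subtracted term is at most $\kappa$.

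**Case $v=1+t$ with $0\le t\le1/2$.** The second derivative of $t\mapsto\psi(a-2at)$ increases on this interval. The remainder of its linear expansion at zero, divided by $t^2$, therefore increases too. At $t=1/2$ this quotient is at most $4\psi(0)<1.6$. Hence

$$
\psi(a-2at)\le\psi(a)+2at\,\bar\Phi(a)+1.6t^2\le\kappa+2.6t^2.
$$

Since $z(\frac12+t)\ge\frac83(1+t)^2$, we conclude that

$$
q(v)-z-zt^2=zt^2(\tfrac12+t)-(1+t)^2\psi(a-2at)\ge-\tfrac94\kappa\ge-0.006/z.\qquad∎
$$

*Proof of Theorem 6.* We bound the sum in Proposition 1 in three parts.

**The final checkpoint.** Since $e^{a^2/2}\bar\Phi(a)$ decreases and $1/w-1\ge-\log w$, we have $\bar\Phi(a/\sqrt w)\le w^{a^2/2}\bar\Phi(a)$ for $a>0$ and $0<w\le1$. Thus

$$
p_1\le\sum_i\bar\Phi\big(z_{\rm duel}/\sqrt{w_i}\big)\le\bar\Phi(z_{\rm duel})\sum_iw_i^{18}\le(1-\varepsilon)^{17}\,\bar\Phi(z_{\rm duel}).\tag{11}
$$

For $2\le r\le n$, put $j=\lfloor r/2\rfloor$. Call $r$ *light* if $4rw_{j+1}\le1$, and *heavy* otherwise.

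**Light checkpoints.** Write $N=N(m_{r+1})$. The monotonicity in Proposition 1 gives

$$
\mathbb E(N-j)_+\ge\big(1+\dots+(r-j)\big)p_r\ge\frac{r^2}8p_r.
$$

Moreover, $(N-j)_+$ is at most the number of arms $i>j$ that lie above the best arm. Each such arm has $4rw_i\le1$ and $x_i^2\ge z^2/(rw_i)$. It therefore lies above the best arm with probability

$$
\bar\Phi(x_i/\sqrt2)\le\tfrac12e^{-z^2/(4rw_i)}\le\tfrac12(4rw_i)^2e^{-z^2}.
$$

Hence $p_r\le64e^{-z^2}\sum_{i>j}w_i^2$. Arm $1$ never appears in this sum, and arm $i\ge2$ appears for at most $1/(4w_i)$ light values of $r$. Consequently,

$$
\sum_{r\text{ light}}p_r\le16\varepsilon e^{-z^2}\le0.001\,\varepsilon\,\bar\Phi(z).\tag{12}
$$

**Heavy checkpoints.** A heavy $r$ satisfies $1/r<4w_{j+1}$, and each index $j+1\ge2$ comes from at most two values of $r$. Therefore

$$
\sum_{r\text{ heavy}}\frac1r\le8\varepsilon.\tag{13}
$$

By (10) and Lemma 9, the second part of Lemma 2 applies with $\zeta=z-0.006/z+z\sum_iw_id(v_{ir})$. We use

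$$
\zeta^2\ge z^2+2z(\zeta-z),\qquad\zeta\ge0.999z,\qquad\phi(z)/z\le\tfrac{37}{36}\bar\Phi(z).
$$

Since $0.77\cdot e^{0.006}\cdot\frac{37}{36}/0.999<0.8$, Jensen's inequality gives

$$
p_r\le\frac{0.8\,\bar\Phi(z)}r\sum_iw_ie^{-36d(v_{ir})}.\tag{14}
$$

By (13), the heavy checkpoints contribute at most $6.4\varepsilon\bar\Phi(z)$.

For a second estimate, fix $i$. For real $y>0$, set $v=(yw_i)^{-1/2}$ and

$$
f(y)=\frac1y\,e^{-36(1-v)^2}\,\mathbf 1\{|1-v|\le\tfrac12\}.
$$

Because $1/y=w_iv^2$, this function is log-concave in $v$, and so it is unimodal in $y$. A sum of its values at consecutive integers is at most the largest term plus its integral. Writing $v=1+t$, symmetrizing in $t$, and using $1/(1-t^2)\le1+\frac43t^2$, we get

$$
\sum_{r\ge2}f(r)\le\frac12+\int_{-1/2}^{1/2}\frac{2e^{-36t^2}}{1-t^2}\,dt\le\frac12+\frac{\sqrt\pi}3\Big(1+\frac1{54}\Big)<1.102.
$$

Now $r^{-1}e^{-36d(v_{ir})}\le f(r)+e^{-9}/r$. By (13) and (14), the heavy checkpoints also contribute at most $0.8(1.102+8e^{-9})\bar\Phi(z)<0.883\,\bar\Phi(z)$.

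**Adding the parts.** These two estimates, together with (11) and (12), prove the first inequality in (5).

For the second, note that $(7/8)^{17}<0.104$. The function $(1-\varepsilon)^{17}+6.5\varepsilon$ is convex, equals $1$ at zero, and is below $0.92$ at $1/8$. It is therefore at most $1$ on $[0,1/8]$. For $\varepsilon\ge1/8$, we have $(1-\varepsilon)^{17}+0.89<1$. This proves (5), and the exact formula follows from (2). ∎

## D Sub-Gaussian rewards

Let $W$ have the Laplace density $\frac1{12}e^{-|w|/6}$, so that $\mathbb E(W+\beta)_+=\beta_++3e^{-|\beta|/6}$.

**Lemma 10.** *Let $\xi$ be centered and $\nu$-sub-Gaussian, with $\nu\le2$. For $\eta>0$, $a\in\mathbb R$ and $\beta=a+\eta\nu/2$,*

$$
\log\mathbb Ee^{\eta(\xi+a)_+}\le\eta\,\mathbb E(W+\beta)_+.
$$

*Proof.* If $\eta\ge1$, the expectation on the left is at most $1+e^{\eta\beta}$. If $\eta<1$ and $\beta\le0$, the inequality $e^{\eta y_+}\le1+\eta e^y$ bounds it by $1+3\eta e^\beta$. If $\eta<1$ and $\beta>0$, the inequality $e^{\eta y_+}\le e^{\eta y}+\eta e^{-y-1}$ bounds it by $e^{\eta\beta}+3\eta e^{-\beta}$. In each case the logarithm is at most $\eta(\beta_++3e^{-|\beta|})$. ∎

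*Proof of Theorem 5.* Define $\zeta_r$ by (3) with this $W$. Put $C_0=\frac43\mathbb EW^2+\mathbb EW_+^3$ and $b^2=z^2-C_0$. By enlarging $C$, we may assume $z^2\ge C_0+4$. Then $b\ge2$, condition (9) holds, and $\rho:=(1+z^{-2})^2\le2$.

For $1\le j\le n$, put $j'=\min\{n,\lfloor j(1+z^{-2})\rfloor\}$. Let $E_j$ be the event that the best arm is rejected against between $j$ and $j'$ competitors. Each $r$ belongs to at least $r/(1+z^2)$ of the windows $[j,j']$, all with $j\le r$. Thus

$$
\mathrm{PoE}\le(1+z^2)\sum_{j=1}^n\frac{\mathbb P(E_j)}j.
$$

Fix $j$, subtract the best mean, and multiply all rewards by $\sqrt{2\tau/(j\sigma^2)}$. The gaps become $z/\sqrt{jw_i}$. At count $m_{j'+1}$, the sample means have variance proxy

$$
\frac{2\tau}{jm_{j'+1}}\le\frac{j'^2}{j(j'+1)}\le\nu:=\frac{\rho j}{j+1}.
$$

Let $U_m$ be the average of the $j$ largest competitor sample means at count $m$, minus the sample mean of the best arm. On $E_j$, we have $U_m\ge0$ for some $m\ge m_{j'+1}$. The vector of sample means is a reverse martingale, and $e^{\theta U_m}$ is a convex function of it for $\theta>0$. Doob's inequality gives $\mathbb P(E_j)\le\mathbb E\exp(\theta U_{m_{j'+1}})$.

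Put $\eta=\theta/j$. Apply (4) with $c-\eta\nu/2$ in place of $c$, then use independence and Lemma 10. Optimizing over $c$ yields

$$
\mathbb P(E_j)\le\exp\Big(\frac{\nu\theta(\theta+\eta)}2-\theta\zeta_j\Big)=\exp\Big(\frac{\rho\theta^2}2-\theta\zeta_j\Big).
$$

Choose $\theta=\zeta_j/\rho$. Since $\zeta^2e^{-\zeta^2/(2\rho)}$ decreases for $\zeta\ge b$, Lemma 3 gives $\mathrm{PoE}\le\frac94(1+z^2)e^{-b^2/(2\rho)}$. Finally, $b^2/\rho\ge z^2-C_0-2$. ∎

## E Converses at a fixed budget

*Proof of Theorem 8.* For part 1, give $s-1$ competitors the gap $\sqrt\ell$, where $\ell$ is a positive integer, and send the other gaps to infinity. The assumed guarantee then implies

$$
\mathbb P(\text{the best of these }s\text{ arms is last at count }m_s)\le C\exp\Big(-\frac{\tau_0\ell}{(s-1)\sigma^2}\Big).
$$

By scaling, the left side equals the same probability with unit gaps and count $\ell m_s$. By Lemma 8 of KK, it is $\exp\{-\ell m_s(s-1)/(2s\sigma^2)+o(\ell)\}$. Letting $\ell\to\infty$ gives $m_s\ge\tau_0a_s$.

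For part 2, construct an algorithm for each horizon $T'\ge T$ as follows. Put $\ell=\lfloor T'/T\rfloor$. Answer each request of the given algorithm with the sum of $\ell$ fresh rewards, divided by $\sqrt\ell$. The algorithm then sees a Gaussian instance with variance $\sigma^2$ and complexity $H_1/\ell$, so its error is at most $C\exp(-\ell\tau_0/(\sigma^2H_1))$.

By (6), $\tau_0/T\le1/B_K$. With budget at least $(D_K/B_K)T+K$, the algorithm $H_1$-SR therefore has $\tau\ge\tau_0$, and Theorem 4 completes the proof. ∎
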